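# Exact filtering error of a volatility driven by the observed process

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies state space models in which the volatility is driven by the same Brownian motion as the observed process. We ask how accurately a long record with sampling interval $\Delta$ determines the current volatility. We prove that the smallest mean squared error is asymptotically a weighted mean of the stationary solution of a random Riccati equation, and we give a recursive filter attaining it. The error is $\Delta^{1+\kappa+o(1)}$, where $\kappa$ solves an eigenvalue problem and can take any value in $[0,1]$. For the log-normal model we obtain the leading constant in each of five regimes. For instance, if the mean reversion $b$ and the volatility $\nu$ of the log-volatility satisfy $1/8<b/\nu^2<3/8$, the error is asymptotic to a constant times $\Delta^{1/2+4b/\nu^2}$.

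## 1 Introduction

Shoji (2006) proposed to estimate the spot volatility by treating it as the hidden state of a system in which

$$d\tilde Y_t=Y^1\,d\tilde X_t+\frac{\theta}{2}\,d\langle\tilde X\rangle_t,\qquad d\langle\tilde X\rangle_t=\tilde Y_t\,dt .$$

The hidden state has no noise of its own, since it moves with the observed process $\tilde X$. Shoji's Theorem 3 concerns the filtering error in this system at a fixed time, starting from a known state. The complete-market models of Hobson and Rogers (1998) and the path-dependent models of Guyon and Lekeufack (2023) also have a single source of noise.

A continuous record reveals the volatility exactly. A discrete record loses a little at each step, and the dynamics may amplify these losses. We ask what error remains, under the best possible filter, when the record is long and the initial state is unknown.

The available theories do not settle this. Nelson and Foster (1994) obtain a mean squared error of order $\Delta^{1/2}$ for ARCH filters, but their optimal constant vanishes under perfect correlation. Clark and Cameron (1980) and Newton (1986) obtain the order $\Delta^2$ for scalar noise, but they sample the driving Brownian motion itself, on a fixed interval and from a known state. Kwakernaak and Sivan (1972) and van Handel (2009) characterize when a stationary filtering error vanishes with the observation noise. Picard (1991) and Kurisaki (2026) approximate nonlinear filters under small noise.

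We find that the answer ranges over all powers from $\Delta$ to $\Delta^2$. The intermediate powers come from rare periods during which the dynamics amplify errors, until the squared increments become informative enough to stop the growth. These periods have polynomially small probability, so a limit theorem in distribution does not detect them. We therefore compare the optimal filter with an explicit one outside an event of probability smaller than every power of $\Delta$.

Continuously varying exponents are known for random Riccati equations in statistical mechanics. They were predicted by Derrida and Hilhorst (1983). Comets, Giacomin and Greenblatt (2019, Proposition 1.3) derive, for an equation with a constant source term, the same pattern of five regimes that appears in Section 4. Our contribution is to prove that the exact nonlinear filtering error is governed by such an equation, and to treat the state-dependent coefficients that arise. To our knowledge, rates of this kind have not been found before in volatility estimation. The proof uses an integration by parts in the spirit of Bismut (1984), along directions that leave all observations unchanged.

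Section 2 sets up the model and the filter. Section 3 states the general results, and Section 4 treats the log-normal model. Section 5 concludes, and the proofs are collected in the appendix.

## 2 State space model

We consider

$$dX_t=\mu(V_t)dt+\sigma(V_t)dB_t,\qquad dV_t=m(V_t)dt+dB_t,\qquad Y_t=\sigma(V_t)^2, \tag{1}$$

with known coefficients and $\sigma>0$. By Itô's formula, $dY_t$ equals $2\sigma'(V_t)dX_t$ plus a drift. Thus (1) is a system of Shoji's type in which the slope and the drift depend on the volatility.

Following the transformation of Doss (1977), put

$$\Sigma(v)=\int_0^v\sigma,\qquad U_t=\Sigma(V_t),\qquad f=\sigma m+\tfrac12\sigma'-\mu .$$

Then

$$dU_t=dX_t+f(V_t)\,dt. \tag{2}$$

Three functions determine the error:

$$\phi=\frac{f'}{\sigma},\qquad q=\frac{(f')^2}{12},\qquad r=\frac{2(\sigma')^2}{\sigma^4}.$$

Here $\phi$ is the growth rate of a perturbation of $U$ in (2) when $X$ is held fixed. In Shoji's system with a frozen slope it is the constant $\theta/2$. The variance created in one step by not seeing the path between observations is about $\Delta^3q$. The Fisher information about $U$ in one increment is about $r$. This leads to

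$$\dot P_t=2\phi(V_t)P_t+\Delta^2q(V_t)-\Delta^{-1}r(V_t)P_t^2 . \tag{3}$$

We denote by $P$ the stationary solution obtained by starting from $0$ at time $s$ and letting $s\to-\infty$. The limit is increasing, and it is finite by Lemma 1.

We now define the filter. Let $t_k=k\Delta$ and $x_k=X_{t_{k+1}}-X_{t_k}$. A pilot estimate $\tilde V_k$ is defined by letting $\Delta\,\sigma(\tilde V_k)^2$ be the average of the last $\lceil\Delta^{-1/2}\rceil$ squared increments before $t_k$. If this equation has no solution, put $\tilde V_k=0$. Set

$$A_k=1+\Delta\phi(\tilde V_k),\qquad \beta_k=\Delta^{3/2}f'(\tilde V_k)/\sqrt{12},$$

$$\gamma_k=\frac{A_k}{1+r(\tilde V_k)p_k},\qquad p_{k+1}=A_k\gamma_kp_k+\beta_k^2 . \tag{4}$$

With $\mathcal L=\frac12\partial^2+m\partial$ and all coefficients evaluated at $\Sigma^{-1}(u)$, define

$$\mathcal T(u,x)=\Delta f+\frac\Delta2\phi\,x+\frac{\Delta^2}{2}(\mathcal Lf-\phi\mu),\qquad 
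\mathcal S(u,x)=\frac{\sigma'}{\sigma^2}\Big(\frac{x^2}{\Delta\sigma^2}-1\Big).$$

Starting from $p_0=\Delta^{1/2}$ and $\hat U_0=\Sigma(\tilde V_0)$, the filter is

$$\hat U_{k+1}=\hat U_k+x_k+\mathcal T(\hat U_k,x_k)+p_k\,\mathcal S(\hat U_k,x_k). \tag{5}$$

As in Shoji's recursion, the prediction part is linear in the increment. The last term adds a correction by the squared increment.

## 3 Accuracy of the filter

We work in the following setting.

1. *Regularity:* The functions $m$, $\log\sigma$ and $\mu/\sigma$ are smooth, their derivatives of every positive order are bounded, and $m'\le-c_0<0$. In particular, $\phi$ and its derivatives grow at most linearly.

2. *Nondegeneracy:* Both $|\sigma'/\sigma|$ and $|\phi|+|\phi'|$ are at least $c_0(1+|v|)^{-C_0}$, for some constant $C_0$.

3. *Observation:* The process $V$ is stationary on $\mathbb R$, and $\mathcal G_k$ is generated by $\{x_j:j<k\}$. The target is $Z_t=\chi(V_t)$, where $\chi$ is either $\sigma^2$ or $\log\sigma^2$. We study
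$$\mathrm{MSE}(\Delta)=E\big(Z_0-E[Z_0\mid\mathcal G_0]\big)^2 .$$

4. *Asymptotics:* We let $\Delta\to0$ and write $L=\log(1/\Delta)$. Let $n$ be the smallest even integer exceeding $L^6/\Delta$, and let $T=n\Delta$.

5. *Localization:* Put $M=L^{2/3}$. Choose a smooth function $\iota$ with $\iota(v)=v$ on $[-M,M]$, $|\iota|\le M+1$ and $c(1+|v|)^{-2}\le\iota'\le1$, whose derivatives are bounded uniformly in $M$. The filter is computed with $\sigma,\chi,f'$ replaced by $\sigma\circ\iota,\ \chi\circ\iota,\ f'\circ\iota$. The value $f(0)$ is kept, and $\Sigma,\mu,\phi,r$ are redefined accordingly. The output is $\hat Z=\chi(\Sigma^{-1}(\hat U_n))$, after truncating $\hat U_n$ to $[-1/\Delta,1/\Delta]$.

The last item only specifies the estimator. The theorems concern the original model (1).

**Theorem 1.** *Both $\mathrm{MSE}(\Delta)$ and $E(Z_T-\hat Z)^2$ equal*

$$\big(1+O(\Delta^{1/7})\big)\,E\Big[\Big(\frac{\chi'}{\sigma}\Big)^2(V_0)\,P_0\Big].$$

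**proof:** See the appendix.

The filter uses only the increments in $[-1,T]$. Hence the same formula gives the optimal error for every record of length at least $T+1$.

To describe the order of the error, define

$$\kappa=\max\big\{\alpha\in[0,1]:\ 4\alpha\,E[\phi h^2(V_0)]\le E[h'(V_0)^2]\ \text{ for all }h\in C_c^\infty(\mathbb R)\big\}. \tag{6}$$

The condition in (6) says that the operator $\mathcal L+2\alpha\phi$ is nonpositive.

**Theorem 2.** $\mathrm{MSE}(\Delta)=\Delta^{1+\kappa+o(1)}$.

**proof:** See the appendix.

If $\phi\le0$, then $\kappa=1$. If $E\phi(V_0)>0$, then $\kappa=0$.

When $E\phi(V_0)<0$, dropping the last term in (3) bounds $P_0/\Delta^2$ by an almost surely finite variable. Lemma 3(d) and (12) below then give $|Z_T-\hat Z|\le\Delta^{1-\varepsilon}$ with probability tending to one, for every $\varepsilon>0$. If also $\kappa<1$, the mean squared error is therefore polynomially larger than the typical squared error.

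## 4 The log-normal model

Consider

$$dX_t=\sqrt{Y_t}\,dB_t,\qquad d\log Y_t=-b\log Y_t\,dt+\nu\,dB_t,\qquad b>0,\ \nu\ne0 .$$

This is (1) with $m(v)=-bv$, $\sigma(v)=e^{\nu v/2}$ and $\mu=0$. We have

$$\phi(v)=\lambda-\frac{b\nu v}{2},\qquad \lambda=\frac{\nu^2}{8}-b,$$

so Conditions 1 and 2 hold. Put

$$\alpha=\frac{4b}{\nu^2}-\frac12,\qquad \Phi=E\phi(V_0)^2=\lambda^2+\frac{b\nu^2}{8},$$

$$Q=\frac1{12}\int_{-\infty}^0\phi(V_s)^2\,e^{-2\lambda s+\nu(B_s-B_0)}\,ds .$$

**Theorem 3.** *For the target $Z=\log Y$, as $\Delta\to0$,*

$$\mathrm{MSE}(\Delta)\sim
\begin{cases}
(\nu^2/2-4b)\,\Delta, & b/\nu^2<1/8,\\[3pt]
\nu^2\Delta/\log(1/\Delta), & b/\nu^2=1/8,\\[3pt]
\frac16\Gamma(1-\alpha)\,E[\phi(V_0)^2Q^{\alpha-1}]\,\Delta^{1+\alpha}, & 1/8<b/\nu^2<3/8,\\[3pt]
\frac16\Phi\,\Delta^2\log(1/\Delta), & b/\nu^2=3/8,\\[3pt]
\dfrac{\Phi}{6(\alpha-1)}\,\Delta^2, & b/\nu^2>3/8 .
\end{cases}$$

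*All the constants are finite and positive.*

**proof:** See the appendix.

In particular, every $\kappa\in[0,1]$ occurs in this two-parameter family.

## 5 Concluding remarks

When the volatility is driven by the observed process, its optimal filtering error has no universal rate. The exponent is determined by the fluctuations of $\phi(V_t)$, and the recursion (4)–(5) attains the optimal error including its constant.

We assumed known coefficients and one hidden state. Square-root models that can approach zero, including Shoji's system with a frozen slope, do not satisfy Condition 1. We have not addressed how well Shoji's system approximates a diffusion with an unknown volatility function, and none of the results of that paper is used here.

## 6 Appendix for proofs

Constants $c,C$ may change from line to line, and so may $K=Ce^{CM}=\Delta^{-o(1)}$. We write $U_k=U_{t_k}$, and $E_k$ for conditioning on $\{V_t:t\le t_k\}$.

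An event is *overwhelming* if its complement has probability $O(\Delta^D)$ for every $D$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if for every $\varepsilon>0$ there is $\varepsilon'>0$ such that

$$\Pr(|\xi|>\Delta^{-\varepsilon}a)\le\exp(-\Delta^{-\varepsilon'})$$

for small $\Delta$, uniformly in the time indices. Here $a$ may be random. Such bounds hold simultaneously for polynomially many indices.

Since $m'\le-c_0$, the process $V$ is reversible with a spectral gap, and $\sup_{[0,1]}|V|$ has Gaussian tails. Hence $\sup_{[-1,T]}|V|\prec1$, and the event $\Omega_0=\{\sup_{[-1,T]}|V|\le M\}$ is overwhelming.

**Lemma 1.** *(a) For small $\tau$, outside an event of probability $\exp(-\tau^{-c})$, we have $|\phi(V_t)|\ge\tau/2$ on some subinterval of $[0,\tau]$ of length $\tau^6$. The same holds for $\phi\circ\iota$, uniformly in $M$.*

*(b) All moments of $P_0/\Delta$ and of $\Delta^2/P_0$ are bounded uniformly in $\Delta\le1$.*

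**proof:** (a) Fix a small $\eta>0$. Gaussian tail bounds and the Brownian small ball estimate show that, outside such an event, the following hold on $[0,\tau]$:

- $|V|\le\tau^{-\eta}$;
- $|V_t-V_s|\le|t-s|^{1/3}$;
- the range of $V$ has length at least $\tau^{3/4}$.

Suppose $|\phi|<\tau$ on this range. Then $|\phi'|\ge\tau^{C\eta}$ there by Condition 2, so $\phi$ varies by more than $2\tau$, which is a contradiction. Thus $|\phi(V_t)|\ge\tau$ at some time. Within time $\tau^6$ it changes by at most $C\tau^{2-\eta}$. The function $\phi\circ\iota$ obeys polynomial bounds of the same form.

(b) Let $K_1=C\exp(C\sup_{[-2,0]}|V|)$ bound $1,\ 2|\phi|,\ q,\ r^{\pm1}$ and $\sigma^{\pm2}$ along the path on $[-2,0]$. It has all moments. The function $z=P/\Delta$ satisfies $\dot z\le-z^2/(2K_1)$ whenever $z\ge3K_1^2$. Hence $z\le3K_1^2$ on $[-1,0]$, whatever its value at $-2$.

On $[-1,0]$ it follows that $\dot P\ge\Delta^2q-4K_1^3P$. If $4K_1^3\le1/\tau$ and the event in (a) holds on $[-\tau,0]$, then

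$$P_0/\Delta^2\ge e^{-1}\int_{-\tau}^0q(V_t)\,dt\ge\tau^9 .$$

The exceptional probability decays faster than every power of $\tau$. ∎

**Reduction to the localized model.** Keep $V$. Generate the increments after time $-1$ from (2) with the localized coefficients, and localize the target as well. The two records and the two targets coincide on $\Omega_0$.

Any estimator may be truncated at $\pm1/\Delta$ at a cost $O(\Delta^D)$, because the target has all moments. The errors in Theorem 1 therefore change by $O(\Delta^D)$ for every $D$. This is negligible, since the expectation in Theorem 1 is at least $c\Delta^2$ by Lemma 1.

Until the end of the proof of Theorem 1 we use the localized model, except that $P$ retains its original meaning. Now $\sigma^{\pm1}$ and each derivative of $\sigma$, $f$ and $\chi$ are bounded by $K$. Also $|\sigma'|,|\chi'|\ge K^{-1}(1+|v|)^{-2}$.

Over the pilot window, $\sigma(V)^2$ varies by $O_\prec(\Delta^{1/4})$. The average of the normalized squared Brownian increments is $1+O_\prec(\Delta^{1/4})$. Inverting $\sigma^2$ gives

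$$\tilde V_k-V_{t_k}\prec\Delta^{1/4}. \tag{7}$$

For one step, write $\delta=\sqrt\Delta$ and $V_{t_k+y\Delta}=v+\delta\omega(y)$ for $0\le y\le1$. Put

$$\zeta=\omega(1),\qquad a=\sqrt{12}\int_0^1(\omega(y)-y\zeta)\,dy .$$

We write $O_*(\delta^j)$ for a quantity bounded by $K\delta^j(1+|v|+\|\omega\|_\infty)^C$. Such a quantity and its conditional $L^2$ norm are both $O_\prec(\delta^j)$.

Call $\Theta(u,\text{data})$ a *test function* if it is measurable and $C^1$ in $u$, and if $\Theta$ and $\partial\Theta=\partial_u\Theta$ are bounded by a polynomial in $u$.

**Lemma 2.** *Let $E_u$ denote expectation given $U_k=u=\Sigma(v)$. There are functions $J,I,s,\xi$ of $(v,\omega)$ such that, for every test function $\Theta=\Theta(U_{k+1},x_k)$,*

$$\frac{d}{du}E_u\Theta=E_u[J\,\partial\Theta+s\,\Theta],\qquad E_u[I\,\partial\Theta]=E_u[\xi\,\Theta]. \tag{8}$$

*Moreover, $E_us=E_u\xi=0$, $|J-1|+|I|\le K\Delta$, and*

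$$J=1+\Delta\phi(v)+O_*(\delta^3),\qquad I=\delta^3f'(v)/\sqrt{12}+O_*(\delta^4),$$

$$s=\frac{\sigma'}{\sigma^2}(v)\,(\zeta^2-1)+O_*(\delta),\qquad \xi=a+O_*(\delta^2).$$

**proof:** By the formulas of Girsanov and Itô, $\omega$ has density $e^G$ with respect to Wiener measure, where

$$G=\int_v^{v+\delta\zeta}m-\frac\Delta2\int_0^1(m'+m^2)(v+\delta\omega(y))\,dy .$$

Let $\psi(y)=\sqrt3\,y(1-y)$, so that $\int_0^1\psi=1/\sqrt{12}$. Under Wiener measure we have $\omega=\zeta y+a\psi+\omega^\perp$, where $\zeta,a,\omega^\perp$ are independent and $\zeta,a$ are standard normal.

Fix $\omega^\perp$. The observation is

$$x=\Sigma(v+\delta\zeta)-\Sigma(v)-\Delta\int_0^1f(v+\delta\omega)\,dy .$$

With $f'$ evaluated along the path inside integrals, its partial derivatives are

$$x_\zeta=\delta\sigma(v+\delta\zeta)-\delta^3\!\int yf',\qquad 
x_v=\sigma(v+\delta\zeta)-\sigma(v)-\Delta\!\int f',\qquad 
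x_a=-\delta^3\!\int\psi f' .$$

Since $x_\zeta\ge\delta/K$, we may use $x$ as a coordinate in place of $\zeta$. The weight of $(x,a)$ is

$$\varrho=(2\pi)^{-1}e^{-(\zeta^2+a^2)/2}\,e^G/x_\zeta .$$

The derivatives in $v$ and $a$ at fixed $x$ are

$$\mathcal D_1=\partial_v-\theta_1\partial_\zeta,\qquad \mathcal D_2=\partial_a-\theta_2\partial_\zeta,$$

where $\theta_1=x_v/x_\zeta$ and $\theta_2=x_a/x_\zeta$. Direct expansion gives

$$\theta_1=\frac{\sigma'}{\sigma}\zeta+O_*(\delta),\qquad 
\partial_\zeta\theta_1=\frac{\sigma'}{\sigma}+O_*(\delta),\qquad |\delta\theta_1|\le K,$$

$$|\theta_2|\le K\Delta,\qquad \partial_\zeta\theta_2=O_*(\delta^2),\qquad \mathcal D_1G=O_*(\delta),\qquad \mathcal D_2G=O_*(\delta^3).$$

Differentiate $\iint\Theta\varrho\,dx\,da$ in $v$ for the first identity, and integrate by parts in $a$ for the second. Then average over $\omega^\perp$. The Gaussian tails justify these operations.

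Since $U_{k+1}=\Sigma(v)+x+\Delta\int f$ and $\mathcal D_i\log x_\zeta=\partial_\zeta\theta_i$, we obtain (8) with

$$J=1+\frac{\Delta}{\sigma(v)}\int f'\,(1-\delta y\theta_1),\qquad I=\delta^3\int f'\,(\psi-y\theta_2),$$

$$s=\frac{\zeta\theta_1-\partial_\zeta\theta_1+\mathcal D_1G}{\sigma(v)},\qquad 
\xi=a-\zeta\theta_2+\partial_\zeta\theta_2-\mathcal D_2G .$$

The stated bounds follow. Taking $\Theta=1$ shows that $s$ and $\xi$ are centered. ∎

We use two solutions of (4): $p^+$, which starts from $\Delta^{1/2}$, and $p^-$, which starts from $0$. A statement without a sign applies to both. Put

$$w_k=(p_k+\Delta^2)^{1/2},\qquad \pi_k=(k+\Delta^{-1/2})^{-1},$$

$$\Pi_{k,l}=\prod_{k\le j<l}\gamma_j,\qquad \Xi_{k,l}=\prod_{k\le j<l}A_j\gamma_j .$$

For $k\le l\le n$, we have

$$\Delta\prec\pi_k\le\Delta^{1/2},\qquad \sum_{k\le n}\pi_k\prec1,\qquad \Pi_{k,l}^2\le\Xi_{k,l},\qquad \Xi_{k,l}\,p_k\le p_l .$$

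Deterministically, $p_k\le e^{KT}$. Define the events

$$\mathcal E_1=\{\Pi^\pm_{0,n/2}\le\Delta^{10}\}\in\mathcal G_{n/2},\qquad 
\mathcal E=\mathcal E_1\cap\{\Pi^+_{n/2,n}\le\Delta^{10}\}\in\mathcal G_n .$$

**Lemma 3.**

*(a) $w_k^2\prec\pi_k$.*

*(b) $\Xi_{k,l}w_k^2\prec w_l^2$ for $k\le l$, and $\Delta^2\prec p_n$.*

*(c) $\mathcal E$ is overwhelming. On $\mathcal E_1$, we have $p_k^+-p_k^-\prec\Delta^{10}$ for $k\ge n/2$.*

*(d) On an overwhelming event, $p_n^\pm=(1+O(\Delta^{1/5}))P_T$.*

**proof:** Let $\mathcal R_k$ be the map $p_k\mapsto p_{k+1}$ in (4). It is increasing, and $\mathcal R_k(p)/p$ is decreasing.

(a) By (7), $1/r(\tilde V_k)\prec1$. When $r(\tilde V_k)\ge\Delta^\varepsilon$,

$$\mathcal R_k(p)\le\frac{(1+K\Delta)^2p}{1+\Delta^\varepsilon p}+K\Delta^3 .$$

Since $\pi_k\ge\Delta/(2T)$, substitution shows that $\Delta^{-2\varepsilon}\pi_k$ is a supersolution for small $\Delta$.

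(b) Let $\tau=\Delta^\varepsilon$ with $\varepsilon$ small, and suppose $t_l\ge\tau$. Over the window $[t_l-\tau^2,t_l]$, the sum of $K(\Delta+p_j)$ is $O_\prec(\tau)$ by (a). Hence $\Xi_{j,l}\ge1/2$ in that window. Lemma 1(a), applied with $\tau^2$, and (7) now give

$$p_l\ge\tfrac12\sum_{\text{window}}\beta_j^2\ge\Delta^2\tau^{17},$$

outside an event of probability $\exp(-\Delta^{-\varepsilon'})$. In particular, $\Delta^2\prec p_n$.

It remains to bound $\Xi_{k,l}\Delta^2$. If $t_l-t_k\le2\tau$, then $\Xi_{k,l}\le2$. Otherwise take $k'$ with $t_{k'}-t_k\in[\tau,2\tau]$. Then

$$\Xi_{k,l}\le2\Xi_{k',l}\le2p_l/p_{k'}\le2p_l\Delta^{-2}\tau^{-17}.$$

Since $\varepsilon$ is arbitrary, (b) follows.

(c) We have $\Pi_{k,l}\le\prod A_j$. By (a) and (b), we also have $\Pi_{k,l}\prod A_j=\Xi_{k,l}\prec\Delta^{-3/2}$. Moreover,

$$\log\prod_{k\le j<l}A_j=\int_{t_k}^{t_l}\phi(V_t)dt+O_\prec(\Delta^{1/4}).$$

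Thus, on an overwhelming event, for all $k\le l$,

$$\Pi_{k,l}\le\Delta^{-2}\exp\Big(-\Big|\int_{t_k}^{t_l}\phi(V_t)dt\Big|\Big).$$

It therefore suffices that each half of $[0,T]$ contain an interval with $|\int\phi|\ge17L$: split that half into three pieces and multiply the bounds. On $\Omega_0$ we may use the original $\phi$.

An interval of length $L^3$ has this property with probability at least $1/2$ for small $\Delta$. If $E\phi\ne0$, this follows from the ergodic theorem. If $E\phi=0$, it follows from the central limit theorem of Kipnis and Varadhan (1986), whose variance $2E[\phi(-\mathcal L)^{-1}\phi]$ is positive because $\phi\not\equiv0$.

Take $\lceil L^2\rceil$ such intervals, separated by gaps of length $L^2$. By the spectral gap, all of them fail with probability at most $2^{-L^2}+CL^2e^{-cL^2}$. Hence $\mathcal E$ is overwhelming.

Finally, (4) gives the exact identity

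$$p_k^+-p_k^-=\Delta^{1/2}\,\Pi^+_{0,k}\Pi^-_{0,k}.$$

Since $\Pi_{n/2,k}\prec\Delta^{-1}$, the last assertion of (c) follows.

(d) By Lemma 1(b), on an overwhelming event contained in $\Omega_0$, we have $\Delta^{2+\varepsilon}\le P_{t_k}\le\Delta^{1-\varepsilon}$ for all $0\le k\le n$. Integrating (3) over one step and using (7) gives, on an overwhelming event,

$$|\log P_{t_{k+1}}-\log\mathcal R_k(P_{t_k})|\le\Delta^{5/4-C\varepsilon}.$$

Each $\mathcal R_k$ is nonexpansive for the distance $|\log p-\log p'|$. Hence $P_T$ is within a factor $1+O(\Delta^{1/5})$ of the solution of (4) started from $P_0$. That solution lies between $p_n^-$ and $p_n^+$, so (b) and (c) complete the proof. ∎

**Lemma 4.** *Let $D_{k+1}=\gamma_kD_k+R_k$ for $k\ge k_0$, where $R_k$ is known at time $t_{k+1}$. Let $\rho\in[\Delta,1]$ be deterministic, and suppose*

$$|R_k|+(E_kR_k^2)^{1/2}\prec\rho\,w_k\sqrt{\pi_k},\qquad E_kR_k\prec\rho\,w_k\pi_k . \tag{9}$$

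*Then $D_l-\Pi_{k_0,l}D_{k_0}\prec\rho\,w_l$.*

**proof:** Lemma 3 gives $\Pi_{k+1,l}w_k\prec w_l$. The conditional means therefore contribute $O_\prec(\rho w_l\sum\pi_k)=O_\prec(\rho w_l)$.

The rest is $\Pi_{k_0,l}N_l$, where $N$ is the martingale with increments

$$d_k=(R_k-E_kR_k)/\Pi_{k_0,k+1}.$$

Put $O_l=\sum_{k<l}(d_k^2+E_kd_k^2)$ and $\Upsilon=\rho w_l/\Pi_{k_0,l}$. By (9), $O_l\prec\Upsilon^2$.

For each real $t$, the process $\exp(tN_l-t^2O_l/2)$ is a supermartingale (Bercu and Touati, 2008). Hence

$$\Pr\big(|tN_l|>t^2O_l/2+\Delta^{-\varepsilon}\big)\le2\exp(-\Delta^{-\varepsilon}).$$

Deterministically, $|\log\Upsilon|\le\Delta^{-2}$. A union bound over polynomially many powers of two therefore allows us to choose $t$ within a factor two of $1/\Upsilon$. This gives $N_l\prec\Upsilon$. ∎

**proof of Theorem 1:** We write $J_k,I_k,s_k,\xi_k,a_k$ for the variables of Lemma 2 in step $k$.

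*Step 1: the error of the filter.* In this step $p=p^+$. Let $\epsilon_k=U_k-\hat U_k$, and let $k^*$ be the first index with $|\epsilon_k|>\Delta^{-1/100}w_k$. By (2) and (5),

$$\epsilon_{k+1}=\epsilon_k+F_k+\big[\mathcal T(U_k,x_k)-\mathcal T(\hat U_k,x_k)\big]-p_k\mathcal S(\hat U_k,x_k),$$

where $F_k=\int_{t_k}^{t_{k+1}}f(V_t)dt-\mathcal T(U_k,x_k)$.

We use the expansions

$$x_k=\delta\sigma\zeta+O_*(\Delta),\qquad \int_0^1\omega=\frac\zeta2+\frac{a_k}{\sqrt{12}},$$

$$E_kx_k=\Delta\mu+O_\prec(\Delta^2),\qquad E_kx_k^2=\Delta\sigma^2+O_\prec(\Delta^2),$$

$$E_k\int_{t_k}^{t_{k+1}}f\,dt=\Delta f+\frac{\Delta^2}2\mathcal Lf+O_\prec(\Delta^3),$$

with coefficients evaluated at $V_{t_k}$. For $k<k^*$, Taylor's formula and (7) give the following.

| Term | Value | Conditional mean |
|---|---|---|
| $F_k$ | $\beta_k\xi_k+O_\prec(\Delta^{7/4})$ | $O_\prec(\Delta^3)$ |
| $\mathcal T(U_k,x_k)-\mathcal T(\hat U_k,x_k)$ | $O_\prec(\Delta\lvert\epsilon_k\rvert)$ | $\Delta\phi\,\epsilon_k+O_\prec(\Delta\epsilon_k^2+\Delta^2\lvert\epsilon_k\rvert)$ |
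| $\mathcal S(\hat U_k,x_k)$ | $s_k+O_\prec(\delta+\lvert\epsilon_k\rvert)$ | $r\epsilon_k+O_\prec(\epsilon_k^2+\Delta)$ |

The remainders in the middle column obey the same bounds in conditional $L^2$. Also

$$\gamma_k=1+\Delta\phi-rp_k+O_\prec(\Delta^{1/4}\pi_k).$$

Therefore

$$\epsilon_{k+1}=\gamma_k\epsilon_k+\beta_k\xi_k-p_ks_k+R_k, \tag{10}$$

where, for $k<k^*$,

$$R_k\prec\Delta^{7/4}+\pi_k|\epsilon_k|+\delta p_k,\qquad 
E_kR_k\prec\Delta^3+\pi_k\epsilon_k^2+\Delta p_k+\Delta^{1/4}\pi_k|\epsilon_k| . \tag{11}$$

Recall that $\Delta\le w_k\prec\sqrt{\pi_k}\le\Delta^{1/4}$ and $\Delta\prec\pi_k$. By (11), the sequence $R_k1_{\{k<k^*\}}$ satisfies (9) with $\rho=\Delta^{1/5}$. The centered term $\beta_k\xi_k-p_ks_k$ satisfies (9) with $\rho=1$. Also $\epsilon_0\prec w_0$ by (7).

Apply Lemma 4 to (10) with $R_k$ replaced by $R_k1_{\{k<k^*\}}$. The solution is $O_\prec(w_k)$ and equals $\epsilon_k$ up to and including time $k^*$. Hence $\Pr(k^*\le n)\le\exp(-\Delta^{-\varepsilon'})$, and

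$$\epsilon_k\prec w_k^+\qquad(0\le k\le n). \tag{12}$$

The truncation of $\hat U_n$ is active only with a probability of this size. From now on, $\epsilon_n$ refers to the truncated value.

*Step 2: an exact identity.* Put $H_0=S_0=0$ and

$$H_{k+1}=\gamma_k^-J_kH_k+\beta_kI_k,\qquad S_{k+1}=\gamma_k^-(S_k-s_kH_k)+\beta_k\xi_k .$$

By Lemma 2, $|H_k|\le e^{KT}$, and each $L^j$ norm of $S_k$ is at most $\exp(\Delta^{-o(1)})$. We claim that

$$E[H_k\,\partial\Theta(U_k)]=E[S_k\,\Theta(U_k)] \tag{13}$$

for every test function depending on $u$ and on the whole record $\{x_j:j<k\}$.

For $k=0$ both sides vanish. Given a test function $\Theta$ at time $k+1$, let

$$\bar\Theta(u)=E_u\Theta(U_{k+1},x_k),$$

with the earlier record held fixed. Then $\gamma_k^-\bar\Theta$ is a test function at time $k$. The Markov property, the induction hypothesis and (8) give

$$E[\gamma_k^-S_k\Theta]=E[\gamma_k^-H_k\bar\Theta'(U_k)]=E[\gamma_k^-H_k(J_k\partial\Theta+s_k\Theta)].$$

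Adding $E[\beta_k\xi_k\Theta]=E[\beta_kI_k\partial\Theta]$ proves (13) at time $k+1$.

Now take $\Theta$ to be a bounded $\mathcal G_n$-measurable variable, and then such a variable times $u-\hat U_n$. We get

$$E[S_n\mid\mathcal G_n]=0,\qquad E[S_n\epsilon_n\mid\mathcal G_n]=E[H_n\mid\mathcal G_n]. \tag{14}$$

*Step 3: identification of $H_n$ and $S_n$.* We have

$$H_{k+1}-p_{k+1}^-=\gamma_k^-J_k(H_k-p_k^-)+\gamma_k^-(J_k-A_k)p_k^-+\beta_k(I_k-\beta_k).$$

By Lemma 2 and (7), $J_k/A_k=1+O_\prec(\Delta^{5/4})$. The last two terms are $O_\prec(\Delta^{5/4}(w_k^-)^2)$. Summing over $n=T/\Delta$ steps with Lemma 3(b) gives

$$H_k-p_k^-\prec\Delta^{1/4}(w_k^-)^2 . \tag{15}$$

Lemma 4 with $\rho=1$ then yields $S_k\prec w_k^-$.

For $k\ge n/2$, the difference $D_k=\epsilon_k-S_k$ satisfies

$$D_{k+1}=\gamma_k^+D_k+(\gamma_k^+-\gamma_k^-)S_k+(\gamma_k^-H_k-p_k^+)s_k+R_k .$$

Multiply by $1_{\mathcal E_1}$, which is known at time $t_{n/2}$, and stop $R_k$ at $k^*$. By Lemma 3(c), (15) and $E_ks_k=0$, the last three terms satisfy (9) with $\rho=\Delta^{1/5}$ and $w=w^+$. On $\mathcal E$ the initial term $\Pi^+_{n/2,n}D_{n/2}$ is $O_\prec(\Delta^{10})$. Hence

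$$1_{\mathcal E}(\epsilon_n-S_n)\prec\Delta^{1/5}w_n^+ . \tag{16}$$

*Step 4: conclusion.* Write $w=w_n^+$. Put

$$W=(\chi'/\sigma)(\tilde V_n),\qquad N=1_{\mathcal E}WS_n .$$

Taylor's formula, (7) and (12) give

$$Z_T-\hat Z=W\epsilon_n+O_\prec(\Delta^{1/4}w).$$

The moments of $S_n,H_n,\epsilon_n$ and $w$ are at most $\exp(\Delta^{-o(1)})$. The exceptional events in the bounds $\prec$ are therefore negligible in expectation. On $\mathcal E^c$ we use $|Z_T-\hat Z|\le K$. From (16),

$$\|Z_T-\hat Z-N\|_2=O(\Delta^{1/6}\|w\|_2).$$

By (14), $N$ is orthogonal to $L^2(\mathcal G_n)$. Projecting onto the orthogonal complement of that space gives the same bound with $\hat Z$ replaced by $E[Z_T\mid\mathcal G_n]$. So both root mean squared errors equal $\|N\|_2+O(\Delta^{1/6}\|w\|_2)$.

Using (16), (14) and (15) in turn, we obtain, up to errors $O(\Delta^{1/6}Ew^2)$,

$$EN^2\approx E[1_{\mathcal E}W^2S_n\epsilon_n]=E[1_{\mathcal E}W^2H_n]\approx E[1_{\mathcal E}W^2p_n^-].$$

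By Lemma 3(d) and (7), the last expression is $1+O(\Delta^{1/5})$ times $E[(\chi'/\sigma)^2(V_T)P_T]$. Here exceptional events are negligible because $p_n^\pm$ and $P_T$ have bounded moments. Finally, $1/W\prec1$ and $\Delta^2\prec p_n^+$ show that $Ew^2$ is at most $\Delta^{-o(1)}$ times this expectation. Stationarity completes the proof. ∎

**proof of Theorem 2:** We return to the original coefficients. On an overwhelming event, the weight $(\chi'/\sigma)^2(V_0)$ lies between $1/K$ and $K$. By Theorem 1 and Lemma 1, it suffices to prove that $EP_0=\Delta^{1+\kappa+o(1)}$.

*Upper bound.* By (6), the Feynman–Kac semigroup of $\mathcal L+2\kappa\phi$, killed outside any bounded interval, is a contraction on $L^2$ of the stationary law. Monotone convergence gives

$$E\exp\Big(2\kappa\int_0^t\phi(V_s)ds\Big)\le1 .$$

From (4), $p_n^-\le\sum_k\beta_k^2\prod_{k<j<n}A_j^2$. On $\Omega_0$ we have $|\phi(V_t)|\le CM$. Lemma 3(d) therefore gives, on an overwhelming event,

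$$P_T\le K\Delta^2\sum_{i=0}^{\lfloor T\rfloor}\exp\Big(2\int_{T-i}^T\phi(V_s)ds\Big).$$

On an overwhelming event we also have $P_T\le\Delta^{1-\varepsilon}$. Multiply the first bound raised to the power $\kappa$ by the second raised to the power $1-\kappa$. Since $y\mapsto y^\kappa$ is subadditive,

$$EP_T\le K(T+1)\Delta^{1+\kappa-\varepsilon}.$$

*Lower bound.* If $\kappa=1$, the bound follows from Lemma 1(b). Otherwise, let $\kappa<\alpha<1$. By (6), on some bounded interval the top Dirichlet eigenvalue $\Lambda$ of $\mathcal L+2\alpha\phi$ is positive. Let $h\ge0$ be its eigenfunction, extended by zero.

Apply the Itô–Tanaka formula to $h(V_t)P_t^\alpha$. The local time terms at the two endpoints are nonnegative, and so is the term containing $q$. Stationarity gives

$$\alpha\Delta^{-1}E[(hr)(V_0)P_0^{1+\alpha}]\ge\Lambda\,E[h(V_0)P_0^\alpha]\ge c\Delta^{2\alpha},$$

where the last inequality uses Lemma 1(b).

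The function $hr$ is bounded. Outside an event that contributes $O(\Delta^D)$ to the left side, $P_0\le\Delta^{1-\varepsilon}$. Hence $EP_0\ge c\Delta^{1+\alpha+\varepsilon}$. Let $\alpha\downarrow\kappa$ and $\varepsilon\downarrow0$. ∎

**proof of Theorem 3:** Put $z=P/(\Delta Y)$ and $Q_\Delta=z_0/\Delta$. Theorem 1 gives $\mathrm{MSE}(\Delta)\sim\nu^2\Delta Ez$. By (3) and Itô's formula,

$$dz=\frac{\nu^2}{2}\big[(1-\alpha)z-z^2\big]dt+\frac{\Delta}{12}\phi^2dt-\nu z\,dB .$$

By Lemma 1, the positive moments of $z$ and the negative moments of $Q_\Delta$ are bounded uniformly in $\Delta$.

The equation for $P/\Delta^2$ contains $\Delta$ only in its negative quadratic term. Comparison and monotone convergence therefore give $Q_\Delta\uparrow Q$ as $\Delta\downarrow0$.

If $\alpha>0$, then $\lambda<0$ and $Q<\infty$ almost surely. If $\alpha\le0$, then $Q=\infty$ almost surely. Indeed, finiteness is a shift-invariant event. If it held, the ergodic theorem applied to the increments of the stationary process $\log Q_t$ would give

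$$0=2\lambda+E[\phi^2/(12Q)],$$

which is impossible for $\lambda\ge0$.

Let $\Psi$ be smooth on $(0,\infty)$, with $\Psi$ and $\Psi'$ bounded by powers of $z$ and $1/z$. Applying Itô's formula to a primitive of $\Psi$ and using stationarity gives

$$\frac{\nu^2}{2}E\big[z^2\Psi'(z)+((1-\alpha)z-z^2)\Psi(z)\big]+\frac{\Delta}{12}E[\phi^2\Psi(z)]=0 . \tag{17}$$

*The case $\alpha>0$.* Take

$$\Psi(z)=\int_0^\infty(1+s)^{-\alpha}e^{-zs}\,ds .$$

Integration by parts shows that $z\Psi'+(1-\alpha-z)\Psi=-1$. So (17) becomes

$$\nu^2\Delta Ez=\frac{\Delta^2}{6}E[\phi^2\,\Psi(\Delta Q_\Delta)].$$

The function $\Psi(z)$ is bounded above by, and as $z\to0$ is asymptotic to,

- $\Gamma(1-\alpha)z^{\alpha-1}$ if $\alpha<1$;
- $\log(1+1/z)$ if $\alpha=1$;
- $1/(\alpha-1)$ if $\alpha>1$.

Dominated convergence, using $Q_\Delta\ge Q_1$, gives the last three lines of the theorem.

*The case $\alpha\le0$.* Taking $\Psi=1/z$ in (17) gives

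$$Ez+\alpha=\frac{1}{6\nu^2}E[\phi^2/Q_\Delta]\longrightarrow0 . \tag{18}$$

For $\alpha<0$ this is the first line of the theorem.

For $\alpha=0$, take $\Psi=(\log z)/z$ in (17) and use (18). We get

$$\log(1/\Delta)\,Ez=1-E[z\log z]+\frac1{6\nu^2}E\Big[\phi^2\,\frac{\log Q_\Delta}{Q_\Delta}\Big].$$

By (18), $z\to0$ in probability, and we have seen that $Q_\Delta\to\infty$. The uniform moment bounds imply that both expectations on the right tend to zero. Thus $Ez\sim1/\log(1/\Delta)$, which is the second line. ∎
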